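# Exact Asymptotic Minimax Error for the Deferred Life Annuity under Limited Follow-Up and Unknown Frailty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the present value of a deferred life annuity from $N$ lives followed for a fixed time $\tau$. The lifetime law is an arbitrary mixture of Gompertz laws with a specified slope $b\ge0$, and the force of interest $\delta>0$ is fixed. We find the principal term of the minimax mean squared error (MSE), including its constant, and construct an estimator that attains it. For $b>0$ the risk has order $(\log N)^{-2\delta/b}$, and for noninteger $\delta/b$ its constant is expressed through Bernstein's approximation constant. For $b=0$ the risk is asymptotic to $(2\delta)^{-2}\exp(-4\sqrt{\delta\tau\log N/\pi})$. The estimator is the midpoint of a finite-sample confidence interval whose maximal length is also asymptotically optimal.

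**Keywords:** deferred life annuity; limited follow-up; frailty; minimax mean squared error; Bernstein's constant.

Consider $N$ independent lives of age $x$, with future lifetimes $T_1,\dots,T_N$ and survival function $S(t)=P(T_i>t)$. The continuous $r$-year deferred life annuity has the actuarial present value
$$a(S)={}_{r|}\bar a_x(\delta)=\int_r^\infty e^{-\delta t}S(t)\,dt. \tag{1}$$
In [1], the deferred annuity is estimated by substituting the empirical survival function, and the principal term of the MSE is found. That estimator requires complete lifetimes. A price is needed long before the cohort dies out, possibly before anyone has reached the age $x+r$. We therefore assume that only $\min(T_i,\tau)$ is observed.

Now (1) is not identifiable without auxiliary information. The use of such information, and of smooth survival functions, is proposed at the end of [1]. We take it from the frailty model [2], in which each individual has force of mortality proportional to $e^{bt}$, with an unobserved coefficient. Put
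$$u(t)=\frac{e^{bt}-1}{e^{b\tau}-1}\quad(b>0),\qquad u(t)=\frac t\tau\quad(b=0).$$
Let $\mathcal S_b$ consist of the functions
$$S(t)=L_G(u(t)),\qquad L_G(u)=\int_{[0,\infty)}e^{-zu}\,G(dz), \tag{2}$$
where $G$ is an arbitrary probability measure. For fixed $b\ge0$, $\delta>0$, $\tau>0$ and $r\ge0$, we prove that
$$\inf_{\tilde a}\sup_{S\in\mathcal S_b}E_S(\tilde a-a(S))^2\sim e_N^2,\qquad N\to\infty,$$
where the infimum is over all estimators and
$$e_N=\begin{cases}\dfrac{c_\kappa}{\delta}\left(\dfrac{\pi}{(e^{b\tau}-1)\log N}\right)^{\kappa},\quad \kappa=\delta/b,& b>0,\\[3mm] \dfrac1{2\delta}\exp\left(-2\sqrt{\dfrac{\delta\tau\log N}{\pi}}\right),& b=0.\end{cases} \tag{3}$$
The constant $c_\kappa$ is defined for all $\kappa>0$ in Section 2. For noninteger $\kappa$,
$$c_\kappa=4^{-\kappa}\,|\Gamma(1-\kappa)|\,\beta_{2\kappa},\qquad \beta_\alpha=\lim_{n\to\infty}n^\alpha\min_{\deg P\le n}\max_{|y|\le1}\big||y|^\alpha-P(y)\big|. \tag{4}$$

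Nonparametric mixtures of exponentials are studied in [3]. Projection beyond follow-up has been based on parametric mixing laws [4] and on extreme value assumptions [5]. The closest result is that of Brown and Grabovsky [6]. They show that, for completely monotone functions, a relative error $\epsilon$ on $[0,1]$ becomes at worst $\epsilon^{(2/\pi)\arcsin(1/u)+o(1)}$ at a fixed point $u>1$. This does not determine (3), because the annuity error comes from horizons that tend to infinity with $N$.

The general theory [7, 8] reduces such risks, up to constant factors, to a modulus of continuity that must then be evaluated. Cai and Low [9] obtained Bernstein's constant in an exact minimax risk for Gaussian means. Our main step replaces a Blaschke product by a single exponential factor with asymptotically no loss in total variation norm (Lemmas 2–4).

## 1. Construction of the Estimator under Limited Follow-Up

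The number $b$ need only be an upper bound for the individual rate of ageing. Suppose the force of mortality is $\sum_i m_ie^{b_it}$, with $m_i\ge0$ and $b_i\le b$. As a function of $u$, the cumulative hazard has a completely monotone derivative. Hence the survival function is completely monotone in $u$ and has the form (2) [10]. Thus $\mathcal S_b$ contains the Gompertz, Makeham and Siler laws with slopes at most $b$, and all their mixtures.

The empirical survival function $S_N(t)=N^{-1}\sum_iI(T_i>t)$ is observable on $[0,\tau]$. For $N\ge2$, put
$$\rho=\sqrt{\frac{\log N}{N}},\qquad \mathcal C_N=\Big\{S\in\mathcal S_b:\ \sup_{t\le\tau}|S(t)-S_N(t)|<\rho\Big\}.$$
Following the neighbourhood method of [11], define
$$I_N=\Big[\inf_{\mathcal C_N}a(S),\ \sup_{\mathcal C_N}a(S)\Big],\qquad \hat a_N=\text{the midpoint of }I_N. \tag{5}$$
Set $I_N=\{0\}$ if $\mathcal C_N$ is empty. The endpoints are the values of two linear optimization problems in $G$. They are measurable, since a countable dense subfamily of $\mathcal S_b$ gives the same values. By the Dvoretzky–Kiefer–Wolfowitz inequality [12], for every $S\in\mathcal S_b$,
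$$P_S(a(S)\in I_N)\ge P_S(S\in\mathcal C_N)\ge1-2e^{-2N\rho^2}=1-2N^{-2}. \tag{6}$$

Let $w$ be the image under $u(\cdot)$ of the measure $e^{-\delta t}dt$ on $t>\max(r,\tau)$. It is carried by $(1,\infty)$, and
$$a(S)=\int_{\min(r,\tau)}^\tau e^{-\delta t}S(t)\,dt+\int L_G\,dw. \tag{7}$$
For $v\ge u(\max(r,\tau))$,
$$w(v,\infty)=\delta^{-1}\big(1+(e^{b\tau}-1)v\big)^{-\kappa}\quad(b>0),\qquad w(v,\infty)=\delta^{-1}e^{-\delta\tau v}\quad(b=0). \tag{8}$$

## 2. Minimax Mean Squared Error of the Estimator $\hat a_N$

Below, $C$ and $c$ are positive constants that may change from line to line. Let $W$ be the algebra of Laplace transforms $f=L_\nu$ of finite real signed measures on $[0,\infty)$, considered for $\operatorname{Re}\zeta>0$. Its norm $\|f\|$ is the total variation of $\nu$. This norm is submultiplicative, is unchanged by dilations of $\zeta$, and bounds $|f|$.

For distinct positive nodes $s_1,\dots,s_n$, introduce the Blaschke product and its characteristics
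$$B(\zeta)=\prod_{j=1}^n\frac{\zeta-s_j}{\zeta+s_j},\quad \lambda=2\sum_js_j,\quad m=\sum_js_j^3,\quad s^*=\max_js_j,\quad Q(\zeta)=B(\zeta)e^{\lambda/\zeta}.$$
Since $B(\zeta)=\exp(-2\sum_j\operatorname{artanh}(s_j/\zeta))$ for $|\zeta|>s^*$,
$$0<Q(u)\le1\quad(u>s^*),\qquad |\log Q(\zeta)|\le m/|\zeta|^3\quad(|\zeta|\ge2s^*). \tag{9}$$

**Definition 1.** For $\Theta=B$ or $\Theta=e^{-\lambda/\zeta}$, let $K(\Theta)$ be the set of $f\in W$ for which $f/\Theta$ is bounded. For a finite positive measure $w$ on $(0,\infty)$, put
$$D(w,B)=\sup\Big\{\int f\,dw:\ f\in K(B),\ \|f\|\le1\Big\}.$$
Let $D^\circ(w,B)$ be the same supremum under the additional condition $|f(\zeta)|\le|\zeta B(\zeta)|$. Finally, put
$$c_\kappa=\sup\Big\{\int_0^\infty f(u)\,\kappa u^{-\kappa-1}du:\ f\in K(e^{-1/\zeta}),\ \|f\|\le1\Big\}.$$

We use two classical facts. The first is the Carlson–Beurling inequality, which follows from the Cauchy–Schwarz inequality and Plancherel's theorem. The second combines the maximum principle with the Paley–Wiener theorem.

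**Theorem 1** (see [13] for part 2).

1) *If $g$ is locally absolutely continuous and $g,g'\in L^2(\mathbb R)$, then $g$ is the Fourier transform of a function whose $L^1$ norm is at most $C\|g\|_2^{1/2}\|g'\|_2^{1/2}$.*

2) *Let $f$ be bounded and analytic for $\operatorname{Re}\zeta>0$. Then $\sup|f|=\operatorname{ess\,sup}|f(iy)|$. Suppose also that $f$ is real on $(0,\infty)$ and $f(iy)=\int e^{-iyz}\nu(dz)$ a.e., for a finite measure $\nu$ on $\mathbb R$. Then $\nu$ is real, is carried by $[0,\infty)$, and $f=L_\nu$.*

In particular, $|f|\le\|f\|\,|\Theta|$ for $f\in K(\Theta)$, so $c_\kappa\le\Gamma(1+\kappa)$. Also $e^{-1/\zeta}\zeta^2(1+\zeta)^{-3}\in K(e^{-1/\zeta})$, so $c_\kappa>0$.

**Theorem 2.** *Fix $b\ge0$, $\delta>0$, $\tau>0$ and $r\ge0$, and let $e_N$ be given by (3). As $N\to\infty$:*

1) *the estimator (5) is asymptotically minimax, and*
$$\inf_{\tilde a}\sup_{S\in\mathcal S_b}E_S(\tilde a-a(S))^2\sim\sup_{S\in\mathcal S_b}E_S(\hat a_N-a(S))^2\sim e_N^2;$$

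2) *the length of $I_N$ is at most $(2+o(1))e_N$, uniformly over samples;*

3) *for fixed $\alpha<1/2$, every confidence interval with coverage at least $1-\alpha$ on $\mathcal S_b$ has maximal length at least $(2-o(1))e_N$.*

*For noninteger $\kappa$, formula (4) holds.*

The proof rests on four lemmas. The use of Blaschke products comes from Müntz approximation (cf. [14]). We first choose the nodes.

**Lemma 1.** *For a large integer $\ell$, put $\eta=\pi/\ell$, $n=4\ell^2$ and $\varepsilon=e^{-\pi\ell/2}$. Let $B=B_\ell$ have the nodes $s_j=1/\cosh((j-\frac12)\eta)$, $1\le j\le n$. Let $B_{[j]}$ be $B$ without its $j$th factor. Then*

1) $\lambda=\ell+O(1)$;
2) $|B_{[j]}(s_j)|\ge\varepsilon$;
3) $|B(s)|\le C\ell^2\varepsilon$ *for* $2\varepsilon^4\le s\le1$;
4) $\|B\|\le C\ell^3$ *and* $\|B_{[j]}\|\le C\ell^3$.

**Proof.** Part 1 follows by comparing the sum with $\int_0^\infty dv/\cosh v=\pi/2$.

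With $v_j=(j-\frac12)\eta$, we have
$$|B(1/\cosh v)|=\prod_{j=1-n}^n\tanh\frac{|v-v_j|}2.$$
The function $g(v)=\log\coth(v/2)$ decreases on $(0,\infty)$, has integral $\pi^2/4$, and is at most $\log(1+2/v)$. Therefore
$$-\log|B_{[j]}(s_j)|\le2\sum_{k\ge1}g(k\eta)\le\pi\ell/2,$$
which is part 2.

If $s=1/\cosh v\ge2\varepsilon^4$, then $|v|\le2\pi\ell$. There are at least $n/2$ points $v_j$ on each side of $v$, and the $k$th nearest on either side is within $k\eta$. Hence
$$-\log|B(s)|\ge\frac2\eta\int_\eta^{2\pi\ell}g(v)\,dv\ge\frac{\pi\ell}2-2\log\ell-C,$$
which is part 3.

For part 4, let $P_k$ be the product of the first $k$ factors, taken in decreasing order of the nodes. Then
$$(P_k-P_{k-1})(is_ky)=-2P_{k-1}(is_ky)/(1+iy).$$
Each factor of $P_{k-1}(is_ky)$ has modulus 1, and its derivative in $y$ has modulus at most 2. Theorem 1 gives $\|P_k-P_{k-1}\|\le C\sqrt k$. Sum over $k$. The same argument applies to $B_{[j]}$. ∎

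Next we pass between $B$ and $e^{-\lambda/\zeta}$. Put
$$\chi(\zeta)=\big(1-(1+\zeta)^{-4}\big)^4,\qquad \chi_M(\zeta)=\chi(\zeta/M).$$
The function $1-\chi$ is the Laplace transform of a function $k$, equal to a polynomial times $e^{-z}$, with $k(0)=0$. Extend $k$ by zero to $z<0$. If $f=L_\nu$, then $f\chi_M$ is the transform of $\nu-\nu*k_M$, where $k_M(z)=Mk(Mz)$.

**Lemma 2.** *Let $B$ have arbitrary distinct positive nodes. If $f\in K(e^{-\lambda/\zeta})$, then $f^*=f\chi_MQ$ belongs to $K(B)$. If $f\in K(B)$, then $f^*=f\chi_M/Q$ belongs to $K(e^{-\lambda/\zeta})$. In both cases,*
$$\|f^*-f\chi_M\|\le C\|f\|\,m/M^3.$$
*In the first case, $|f^*(\zeta)|\le\|f\|\,|\zeta B(\zeta)|$ once $M$ exceeds an absolute constant.*

**Proof.** In both cases $f^*$ is bounded and analytic, and the required quotient is bounded. On the imaginary axis $Q(iy)=e^{-i\varphi(y)}$, where
$$\varphi(y)=2\sum_j\Big(\frac{s_j}y-\arctan\frac{s_j}y\Big),\qquad |\varphi(y)|\le\frac m{|y|^3},\qquad |\varphi'(y)|\le\frac{2m}{y^4}.$$
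Let $g(y)=\chi(iy)(Q(iMy)^{\pm1}-1)$. Since $\chi$ has a zero of order four at the origin, $g$ is continuous there, and
$$|g(y)|+|g'(y)|\le CmM^{-3}\min(1,|y|^{-3}).$$
The boundary values of $f^*-f\chi_M$ are $f(iy)g(y/M)$. Theorem 1 now gives membership in $W$ and the norm bound. The last assertion follows from $|\chi_M(\zeta)|\le C|\zeta|/M$. ∎

**Lemma 3.** *Let $w(u,\infty)\sim Au^{-\kappa}$ as $u\to\infty$, with $A,\kappa>0$. Consider a sequence of Blaschke products such that $\lambda\to\infty$, $s^*=o(\lambda)$, and $B=0$ $w$-a.e. on $(0,s^*]$. Then*
$$D^\circ(w,B)\sim D(w,B)\sim Ac_\kappa\lambda^{-\kappa}.$$

**Proof.** We have $m=o(\lambda^3)$. By (9), $B(\lambda\zeta)\to e^{-1/\zeta}$ locally uniformly.

Let $w_\lambda$ be the image of $\lambda^\kappa w/A$ under $u\mapsto u/\lambda$. Then $w_\lambda(u,\infty)\to u^{-\kappa}$ and $w_\lambda(u,\infty)\le Cu^{-\kappa}$ for all $u>0$. Suppose that $f_B\in K(B)$ have bounded norms and $f_B(\lambda\,\cdot)\to f$ locally uniformly. By (9), $|f_B(\lambda u)|\le Ce^{-1/u}$ for $w_\lambda$-almost every $u$. Neighbourhoods of $0$ and $\infty$ therefore contribute uniformly little to the integrals, and
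$$\frac{\lambda^\kappa}A\int f_B\,dw\longrightarrow\int_0^\infty f(u)\,\kappa u^{-\kappa-1}du. \tag{10}$$

For the upper bound, take any $f_B\in K(B)$ with $\|f_B\|\le1$. By weak-* compactness of measures and Montel's theorem, every subsequence of $f_B(\lambda\,\cdot)$ has a further subsequence converging locally uniformly to some $f\in W$. The limit satisfies $\|f\|\le1$ and $|f|\le|e^{-1/\zeta}|$. Thus (10) gives $\limsup\lambda^\kappa D\le Ac_\kappa$.

For the lower bound, fix $f=L_\nu\in K(e^{-1/\zeta})$ with $\|f\|\le1$. Since $f(0+)=0$, the total mass of $\nu$ is zero. Choose $M\to\infty$ with $M=o(\lambda)$ and $m=o(M^3)$. The function $f_\lambda=f(\cdot/\lambda)\in K(e^{-\lambda/\zeta})$ satisfies
$$\|f_\lambda-f_\lambda\chi_M\|=\|\nu*k_{M/\lambda}\|_1\le\int\|k(\cdot-Mz/\lambda)-k\|_1\,|\nu|(dz)\to0.$$
By Lemma 2, $f_\lambda^*$ becomes admissible for $D^\circ$ after division by $1+o(1)$. Moreover, $f_\lambda^*(\lambda\,\cdot)\to f$ locally uniformly. Apply (10) and take the supremum over $f$. ∎

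**Lemma 4.** *Let $w(du)=e^{-q^2u}du$ on $(u_0,\infty)$, with fixed $q>0$ and $u_0\ge1$. Then, as $\ell\to\infty$,*
$$D^\circ(w,B_\ell)\sim D(w,B_\ell)\sim\frac{e^{-2q\sqrt\lambda}}{2q^2}.$$

**Proof.** Put
$$\sigma=2\sqrt\lambda,\qquad M=\lambda^{2/5},\qquad A_\omega=\frac{e^{-q\omega}}{2q^2},\qquad \theta_\omega(y)=\omega y+2\arctan\frac yq.$$
Since $m\le\lambda$, we have $m/M^3\to0$. Also $M/\sigma\to0$.

*Step 1: description of $K(e^{-\lambda/\zeta})$.* We claim that $f=L_\nu$ belongs to this class if and only if
$$\psi(\xi):=\int\cos(\xi\sqrt z)\,\nu(dz)=0\qquad(0\le\xi\le\sigma). \tag{11}$$
The Gaussian integral gives
$$\sqrt{\pi/v}\;f(1/v)=\int_0^\infty e^{-vt}\,\psi(2\sqrt t)\,t^{-1/2}dt,\qquad\operatorname{Re}v>0.$$
If $e^{\lambda v}f(1/v)$ is bounded, the Paley–Wiener theorem shows that $\psi(2\sqrt t)=0$ for $t<\lambda$. Conversely, under (11) this function is $O(|v|^{1/2})$ for $\operatorname{Re}v\ge1$, and it is bounded for $0<\operatorname{Re}v\le1$. By the Phragmén–Lindelöf principle it is bounded throughout.

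Direct integration gives the identity behind the classical best approximation of $1/(y^2+q^2)$ by entire functions (cf. [15]):
$$\frac1{y^2+q^2}=\frac1q\int_0^\omega e^{-q\xi}\cos\xi y\,d\xi+A_\omega\cos\omega y+A_\omega\cos\theta_\omega(y).$$
Together with (11), it shows that for $L_\nu\in K(e^{-\lambda/\zeta})$ and $0<\omega\le\sigma$,
$$\int_0^\infty L_\nu(u)e^{-q^2u}du=A_\omega\int\cos\theta_\omega(\sqrt z)\,\nu(dz). \tag{12}$$

*Step 2: the effect of Lemma 2 on the integral.* Let $\|f\|\le1$ in either case of that lemma. Of the pair $f,f^*$, let $g_1$ be the member in $K(B)$ and $g_2$ the member in $K(e^{-\lambda/\zeta})$. By (9),
$$|g_1(u)-g_2(u)|\le Ce^{-\lambda/u}(M^4u^{-4}+\lambda u^{-3}),\qquad u\ge2.$$
Laplace's method gives
$$\int_0^\infty u^{-j}e^{-\lambda/u-q^2u}du=O(\lambda^{1/4-j/2}A_\sigma).$$
The range $u\le\max(2,u_0)$ contributes $O(e^{-c\lambda})$ to each of the two integrals below. Hence
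$$\int g_1\,dw-\int_0^\infty g_2(u)e^{-q^2u}du=O(\lambda^{-3/20}A_\sigma). \tag{13}$$

*Step 3: upper bound.* Fix $h\in(0,1)$ and set
$$R(z)=\frac1{hA_\sigma}\int_{\sigma-h}^\sigma A_\omega\cos\theta_\omega(\sqrt z)\,d\omega.$$
Then $|R|\le e^{qh}$, and integration in $\omega$ gives $|R(z)|\le C_h/\sqrt z$. For fixed $Z$, integration by parts in $\sqrt z$ gives $\sup_{z\le Z}|\int_0^zR|\le C_Z/\sigma$.

Split $R$ at $Z$ and integrate its first part by parts against $k_M$. Since $\|k_M'\|_1=CM$,
$$\sup_{z\ge0}\Big|\int R(z+z')k_M(z')\,dz'\Big|\le C_Z\frac M\sigma+\frac{C_h}{\sqrt Z}.$$
Letting $\ell\to\infty$ and then $Z\to\infty$ shows that the left side tends to zero.

Take $f=L_\nu\in K(B)$ with $\|f\|\le1$. The measure of $f^*$ is $\nu-\nu*k_M$, up to $o(1)$ in total variation. Average (12) for $f^*$ over $\omega\in[\sigma-h,\sigma]$ and use (13). Uniformly in $f$,
$$A_\sigma^{-1}\int f\,dw=\int R\,d\nu+o(1)\le e^{qh}+o(1).$$

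*Step 4: lower bound.* Choose a real trigonometric polynomial $P$ with mean zero such that
$$\frac1{2\pi}\int_0^{2\pi}|P|\le1,\qquad \frac1{2\pi}\int_0^{2\pi}P(\theta)\cos\theta\,d\theta\ge1-h.$$
Half the difference between a Fejér kernel of high order and its translate by $\pi$ has these properties. Let $\nu$ be the image under $y\mapsto y^2$ of
$$P(\theta_\sigma(y))\,\frac{q\,dy}{\pi(y^2+q^2)},\qquad y\in\mathbb R.$$

We have $e^{i\theta_\sigma(y)}=e^{i\sigma y}(q+iy)/(q-iy)$. For integers $j\ge1$ and $|\xi|\le\sigma$, the function $e^{ij\theta_\sigma(y)+i\xi y}$ is therefore bounded and analytic in the upper half-plane, and it vanishes at $iq$. By Poisson's formula, its integral against the Cauchy density is zero. Conjugation gives the same conclusion for $j\le-1$.

Thus $\nu$ satisfies (11). Taking $\xi=0$ also shows that $\theta_\sigma$ is uniform modulo $2\pi$ under the Cauchy law. Hence $f=L_\nu$ has norm at most 1, and its integral (12) is at least $(1-h)A_\sigma$.

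Integration by parts gives $\sup_{z\le Z}|\nu[0,z]|\le C_{h,Z}/\sigma$, while $|\nu|(Z,\infty)\le C_h/\sqrt Z$. Splitting $\nu$ at $Z$ and integrating by parts once more, we obtain
$$\|\nu*k_M\|_1\le C_{h,Z}\frac{1+M}\sigma+\frac{C_h}{\sqrt Z}.$$
So $\|\nu*k_M\|_1\to0$. By Lemma 2, $f^*$ becomes admissible for $D^\circ$ after division by $1+o(1)$. By (13), $D^\circ\ge(1-h-o(1))A_\sigma$. Let $h\to0$ in Steps 3 and 4. ∎

**Proof of Theorem 2.** Let $w$ be the measure in (7). By (8) and Lemmas 1, 3 and 4,
$$D^\circ(w,B_\ell)\sim D(w,B_\ell)\sim e_N\quad\text{whenever}\quad \ell=\frac{\log N}\pi+O(\log\log N). \tag{14}$$

*Upper bounds.* Take $\ell=\lfloor(\log N-16\log\log N)/\pi\rfloor$, and write $B=B_\ell$, $D=D(w,B)$. For two members of $\mathcal C_N$, the difference $\Delta=L_{G'}-L_G$ satisfies $\|\Delta\|\le2$, and $|\Delta|\le2\rho$ on $[0,1]$.

Put $f_j=B_{[j]}/B_{[j]}(s_j)$. Lemma 1 and the inequality $1-s^*\ge c\ell^{-2}$ give
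$$\|f_j\|\le\frac{C\ell^3}\varepsilon,\qquad \int|f_j|\,dw\le\frac{C\ell^2}\varepsilon\int B\,dw\le\frac{C\ell^5}\varepsilon D.$$
The function $\Delta-\sum_j\Delta(s_j)f_j$ vanishes at every node, so it belongs to $K(B)$. Consequently,
$$\Big|\int\Delta\,dw\Big|\le(2+C\ell^7\rho/\varepsilon)D=(2+o(1))e_N.$$
The first term of (7) changes by at most $2\rho/\delta=o(e_N)$. This proves part 2. All annuity values lie in $[0,1/\delta]$, so (6) gives
$$\sup_SE_S(\hat a_N-a(S))^2\le(1+o(1))e_N^2+2(N\delta)^{-2}=(1+o(1))e_N^2.$$

*Lower bounds.* Now take $\ell=\lceil(\log N+10\log\log N)/\pi\rceil$. By (14), there is $f=L_\nu$ with
$$\|f\|\le1,\qquad |f(\zeta)|\le|\zeta B_\ell(\zeta)|,\qquad \int f\,dw\sim e_N.$$
In particular, $\nu$ has total mass zero. By Lemma 1, $|f|\le C\ell^2\varepsilon=o(e_N)$ on $[0,1]$.

We also need a bound for $f'$. For $0<s\le1$, we have $|f|\le2s$ in the disc $|\zeta-s|<s$. Hence $|f'(s)|\le2$. Moreover, the Taylor polynomial of degree $3\ell$ at $s$ differs from $f$ on $[s/2,s]$ by at most $2s\,2^{-3\ell}\le2s\varepsilon$.

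If $s\ge4\varepsilon^4$, Lemma 1 shows that this polynomial is bounded by $Cs\ell^2\varepsilon$ on $[s/2,s]$. Markov's inequality for polynomials then gives $|f'(s)|\le C\ell^4\varepsilon$. Therefore
$$f(1)^2+\int_0^1f'(s)^2ds\le C\ell^8\varepsilon^2. \tag{15}$$

Define probability measures $G_\pm$ by taking $(1-1/\ell)(|\nu|\pm\nu)$ and placing the remaining mass, at least $1/\ell$, at $z=1$. Under $G_\pm$, the observation $\min(u(T_i),1)$ has density $-L_{G_\pm}'$ on $(0,1)$ and an atom $L_{G_\pm}(1)$ at 1. Both are at least $1/(e\ell)$.

By (15), the chi-square divergence between these two laws is at most $C\ell^9\varepsilon^2=o(1/N)$. The total variation distance $d_N$ between the two sample laws thus tends to zero. By (7), the two annuity values differ by $2h_N$, where $h_N\sim e_N$.

The squared distances of any number from these two values add up to at least $2h_N^2$. Integrating against the minimum of the two sample laws shows that every estimator has maximal risk at least $(1-d_N)h_N^2$. This completes part 1. An interval with coverage $1-\alpha$ contains both values with probability at least $1-2\alpha-d_N$, which is positive for large $N$. This proves part 3.

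*The constant.* For noninteger $\kappa$, write $(1-p)^\kappa=\sum_j\gamma_jp^j$. The coefficients with $j>\kappa$ have one sign, and $\gamma_j\sim j^{-\kappa-1}/\Gamma(-\kappa)$. Let $\tilde w$ put mass $|\gamma_j|$ at each integer $j>\kappa$. Then $\tilde w(u,\infty)\sim u^{-\kappa}/|\Gamma(1-\kappa)|$.

Let $B$ have nodes $1,\dots,n$, with $n>\kappa$, so that $\lambda=n(n+1)$. Let $E_n$ be the error of best uniform approximation of $(1-p)^\kappa$ on $[0,1]$ by polynomials of degree $n$. By duality, $E_n$ is the largest integral of $(1-p)^\kappa$ against a measure of norm at most 1 that annihilates those polynomials.

Substitute $p=e^{-z}$. Such a measure, restricted to $(0,1]$, gives a function in $K(B)$. Conversely, a function admissible for $D^\circ$ vanishes at $0,1,\dots,n$ and gives such a measure. Thus $D^\circ(\tilde w,B)\le E_n\le D(\tilde w,B)$, and Lemma 3 yields
$$E_n\sim c_\kappa n^{-2\kappa}/|\Gamma(1-\kappa)|.$$
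On the other hand, the substitution $1-p=y^2$ gives $E_n\sim\beta_{2\kappa}(2n)^{-2\kappa}$. Formula (4) follows. ∎

## 3. Accuracy of the Interval $I_N$ under a Mortality Plateau

Theorem 2 describes the worst case. We now show that the same procedure improves automatically when long lives are rare. We also show that logarithmic interval lengths remain unavoidable at the logistic (gamma–Gompertz) laws, whose force of mortality tends to a plateau $\mu$, provided $\mu\ge b/2$.

**Theorem 3.** *Fix $b,\delta,\tau,\mu>0$ and $r\ge0$.*

1) *For fixed $C_0$, uniformly over $S\in\mathcal S_b$ with $S(t)\le C_0e^{-\mu t}$, both the expected length of $I_N$ and the root MSE of $\hat a_N$ are $O((\log N)^{-(\delta+\mu)/b})$.*

2) *Let $S(t)=(1+p(e^{bt}-1))^{-\mu/b}$, where $p>0$ and $\mu\ge b/2$, and fix $\alpha<1/2$. For large $N$, every interval with coverage at least $1-\alpha$ on $\mathcal S_b$ has expected length at least $c(\log N)^{-(\delta+\mu)/b}$ under $S$.*

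**Proof.** Put $\gamma=\mu/b$.

1) Fix an integer $j>\gamma$, and take $B=B_\ell$ with $\ell=\lfloor\log N/(2\pi)\rfloor$. By (6), it suffices to work on the event that the true law, with frailty distribution $G$, belongs to $\mathcal C_N$. Let $G'$ represent any other member, and put
$$\Delta=L_{G'}-L_G,\qquad V(u)=\int(1+uz)^{-j}\,(G+G')(dz),\qquad \Pi(\zeta)=\frac2{1+\zeta}\Big(\frac{2\zeta}{1+\zeta}\Big)^{2j+1}.$$
For $u\ge1$, the residue theorem in the right half-plane gives
$$\frac{B(u)}{2\pi}\int_{\mathbb R}\Delta(iuy)\Phi(y)\,dy=\Delta(u)+\sum_{k=1}^n\frac{\Delta(s_k)B(u)\Pi(s_k/u)}{B'(s_k)(s_k-u)},\qquad \Phi(y)=\frac{\Pi(iy)}{(1-iy)B(iuy)}.$$
Since $|B'(s_k)|\ge\varepsilon/2$, the sum is $O(\ell^4\rho/\varepsilon)=O(N^{-1/5})$.

The $d$th derivative of the phase of $B(iuy)$ is at most $C_d(\lambda/u)|y|^{-d-1}$ in modulus. Hence the $d$th derivative of $1/B(iuy)$ is bounded by $C_d(1+\lambda/u)^d(1+|y|^{-2d})$. Because $\Pi$ has a zero of order $2j+1$ at the origin, $\Phi\in C^j$, and its derivatives of orders $0,\dots,j$ have $L^1$ norms at most $C(1+\lambda/u)^j$.

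The Fourier transform of $\Phi$ at $uz$ is therefore bounded by $C(1+\lambda/u)^j(1+uz)^{-j}$. By Fubini's theorem and (9),
$$|\Delta(u)|\le Ce^{-\lambda/u}(1+\lambda/u)^jV(u)+CN^{-1/5}.$$
This also holds for $u<1$, where $|\Delta|\le2\rho$. For $0<h\le1$ we have $V(u)\le(1+\lambda/u)^jV(h\lambda)$. Hence
$$|\Delta(u)|\le C_1e^{-\lambda/(2u)}V(h\lambda)+C_1N^{-1/5},\qquad u>0, \tag{16}$$
with $C_1$ independent of $h$.

Let $Y$ have the gamma distribution with shape $j$ and rate 1. Then
$$V(h\lambda)=2E\,L_G(h\lambda Y)+E\,\Delta(h\lambda Y).$$
Fix $h$ so small that $C_1Ee^{-1/(2hY)}\le1/2$. By assumption $L_G(u)\le Cu^{-\gamma}$, and $EY^{-\gamma}<\infty$. Substituting (16) in the last identity gives $V(h\lambda)\le C\lambda^{-\gamma}$.

By (8), $\int e^{-\lambda/(2u)}w(du)\le C\lambda^{-\kappa}$. Now (7) and (16) show that every point of $I_N$ is within $C\lambda^{-\kappa-\gamma}$ of $a(S)$.

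2) Here $G$ is the gamma distribution with shape $\gamma\ge1/2$ and rate $\vartheta=1/(p(e^{b\tau}-1))$. The normalized Bessel function
$$\Omega(z)=\sum_{k\ge0}\frac{\Gamma(\gamma)(-z)^k}{k!\,\Gamma(\gamma+k)}=\Gamma(\gamma)z^{(1-\gamma)/2}J_{\gamma-1}(2\sqrt z)$$
satisfies $|\Omega(z)|\le1$ for $z\ge0$. For $\gamma>1/2$ this follows from Poisson's integral, and for $\gamma=1/2$ the function is a cosine.

Put $\Lambda=2(1+\vartheta)\log N$ and $\phi(u)=e^{-\Lambda/(u+\vartheta)}$. Termwise integration gives
$$\int e^{-uz}\,\Omega(\Lambda z)\,G(dz)=L_G(u)\phi(u).$$
Hence $G'(dz)=(1+\Omega(\Lambda z))G(dz)/(1+\phi(0))$ is a probability measure, and
$$L_{G'}(u)-L_G(u)=L_G(u)\,\frac{\phi(u)-\phi(0)}{1+\phi(0)}\ge0.$$
The variation of this difference on $[0,1]$ is at most $2\phi(1)=2N^{-2}$. The two sample laws are therefore within $O(1/N)$ in total variation.

Integration over $u\in[\Lambda,2\Lambda]$ shows that the annuity values differ by at least $c\Lambda^{-\gamma-\kappa}$. Under $S$, the interval contains both values with probability at least $1-2\alpha-O(1/N)$. ∎

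## 4. Numerical Example

Take $b=0.1$ and $\delta=0.05$, so that $\kappa=1/2$. With $\beta_1=0.28016\ldots$ [16], formulas (3) and (4) give
$$e_N=\frac{\pi\beta_1}{2\delta\sqrt{(e^{b\tau}-1)\log N}}.$$
Table 1 lists this principal term in units of the annual payment. The entries are values of the asymptotic formula, not finite-sample risks.

**Table 1. Principal term of the minimax root MSE**

| Follow-up $\tau$, years | $N=10^3$ | $N=10^6$ | $N=10^9$ |
|---|---|---|---|
| 20 | 1.32 | 0.94 | 0.76 |
| 30 | 0.77 | 0.54 | 0.44 |
| 40 | 0.46 | 0.32 | 0.26 |

For $b>0$, the principal term depends on $N$ and $\tau$ only through $(e^{b\tau}-1)\log N$. Squaring the cohort size therefore reduces it by less than extending the follow-up by $(\log2)/b$ years, which is about seven years here. For $b=0$, squaring the cohort size is equivalent to doubling the follow-up.

## Conclusion

For Gompertz or exponential mortality with an arbitrary frailty distribution, we determined the exact asymptotic minimax MSE of the deferred annuity when follow-up ends at a fixed time. The principal term does not depend on the fixed deferment period. A single confidence interval has asymptotically optimal maximal length, and its midpoint attains the minimax constant. For $b>0$, its expected length also has the optimal order at each logistic law with slope $b$ and plateau $\mu\ge b/2$. The procedure requires the bound $b$ to be specified, and we have not estimated the remainder in the asymptotic formula for the risk.
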